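# MATCHING WITHOUT PUBLIC POINTS: OPTIMAL RATES UNDER LOCAL METRIC PRIVACY

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $2n$ points in $\mathbb R^d$ can be matched when each is released once under local metric privacy and none is public. Let $\ell\asymp\min\{d,\log n\}$. If the individuals share a public random seed, the optimal expected additional cost is $\Theta(n\sqrt{d\ell\log(ed/\ell)}/\varepsilon)$. Without a seed, it is $\Theta(nd^{3/4}\ell^{1/4}/\varepsilon)$. Both rates hold for all $n\ge2$, $d$ and $\varepsilon$, with no assumption on the points. In high dimensions the optimal mechanisms estimate all pairwise distances, and they are optimal for that task as well. Unlimited interaction still costs $\Omega(n\sqrt{d\ell}/\varepsilon)$, whereas a trusted server pays $\Theta(n\ell/\varepsilon)$. The main lower bound follows the Fisher information of a report along the heat flow. It shows that every distance scale consumes its own share of the privacy budget.

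## 1 Introduction

Many matching problems have sensitive data on both sides. Riders and drivers both disclose locations, and every unit in a matched-pair experiment discloses covariates (Bai, 2022). Local metric privacy lets each individual sanitize a point before anyone else sees it (Chatzikokolakis et al., 2013). We ask how much of the geometry of the data can survive this step.

Adding Laplace noise to the points and matching the results has additional cost $O(nd/\varepsilon)$. Hu et al. (2026) improve this to $O(n\sqrt{\min\{n,d\}\log(2n)}/\varepsilon)$ when one side is public. Their reports are built from the public side: they project onto its span and include a distance to one of its members. Neither step is available when all points are private. Their negative results concern particular mechanisms, so they do not identify the best possible representation.

Without public points, two noisy reports must be compared with each other. This creates two difficulties. First, the individuals must spend their privacy budgets on the same directions, which requires coordination. Second, the right report depends on the unknown distance. Nearby points are best compared through a few accurate coordinates, and distant points through many inaccurate ones. We find the cost of each difficulty up to a constant factor.

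Our contributions are the following.

- We give a one-round representation that uses a public seed in place of public points. For $n\ge d$, its guarantee is within a factor $O(\sqrt{\log(2d)})$ of the bound of Hu et al. The same reports support nonbipartite matching, spanning trees and other objectives built from pairwise distances.
- We prove that this guarantee is optimal among all one-round mechanisms, including its logarithmic factors. Without a seed, the optimal exponent of $d$ rises from $1/2$ to $3/4$. Ordinary Laplace reports attain that rate once the server removes their bias.
- We show that the factor $\sqrt d$ survives arbitrary interaction and any multiplicative approximation factor, even for two points on each side.

Appendix F discusses earlier work and the origins of the techniques.

## 2 Problem Setup and Preliminaries

**Matching and privacy.** Each of the points $q_1,\dots,q_n,r_1,\dots,r_n\in\mathbb R^d$ belongs to a different individual. Norms are Euclidean unless marked. For $\sigma\in S_n$, put

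$$u(\sigma)=\sum_i\|q_i-r_{\sigma(i)}\|,\qquad \mathrm{OPT}=\min_\sigma u(\sigma).$$

A kernel $K$ is *$\varepsilon$-private* if $K(A\mid x)\le e^{\varepsilon\|x-x'\|}K(A\mid x')$ for all $x,x'$ and all events $A$. A mechanism on the whole dataset is *$\varepsilon D$-private* if the same holds with $\|x-x'\|$ replaced by the total displacement $D$ of the $2n$ points. We consider four models, each containing the previous one.

- *Independent.* Each individual sends one report, drawn independently from their own $\varepsilon$-private kernel.
- *Seeded.* The kernels may depend on a public random seed that is independent of the data. They must be $\varepsilon$-private for every value of the seed.
- *Interactive.* Messages are exchanged for any finite number of rounds. Each is drawn from a kernel depending on the preceding transcript and, if an individual sends it, on that individual's point. The entire transcript must be $\varepsilon D$-private. This covers retained private randomness, which can be resampled from its conditional law.
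- *Central.* A trusted server sees the points and publishes an $\varepsilon D$-private matching.

For each model, let $\mathcal R=\inf\sup\,(\mathbb E[u(\widehat\sigma)]-\mathrm{OPT})$, with the infimum over mechanisms and the supremum over point sets. Define

$$\ell=\min\{d,\lceil\log(2n)\rceil\},\qquad \Lambda=\log(ed/\ell).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Theorem 1 (Optimal rates).** *For all $n\ge2$, $d\ge1$ and $\varepsilon>0$,*

$$\mathcal R_{\rm ind}\asymp\frac{n\,d^{3/4}\ell^{1/4}}{\varepsilon},\qquad \mathcal R_{\rm seed}\asymp\frac{n\sqrt{d\ell\Lambda}}{\varepsilon},\qquad \mathcal R_{\rm cen}\asymp\frac{n\ell}{\varepsilon},$$

*and*

$$\frac{n\sqrt{d\ell}}{\varepsilon}\lesssim\mathcal R_{\rm int}\lesssim\frac{n\sqrt{d\ell\min\{\ell,\Lambda\}}}{\varepsilon}.$$

*The independent, interactive and central lower bounds hold on instances with $\mathrm{OPT}=0$.*

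For fixed $n$ and $\varepsilon$, the four models therefore have four different orders:

| Independent | Seeded | Interactive | Central |
|---|---|---|---|
| $\Theta(d^{3/4})$ | $\Theta(\sqrt{d\log d})$ | $\Theta(\sqrt d)$ | $\Theta(1)$ |

Theorem 1 combines the results stated in the rest of Sections 2–4.

**Noise calibration.** Write $\mathrm{Lap}_k(\lambda)$ for the law on $\mathbb R^k$ with density proportional to $e^{-\lambda\|z\|}$. Its norm is Gamma distributed with shape $k$ and rate $\lambda$. Adding this noise to a 1-Lipschitz function gives a $\lambda$-private kernel.

Perturbing every point by $\mathrm{Lap}_d(\varepsilon)$ changes the cost of each matching by at most the sum of the $2n$ noise norms. Hence $\mathcal R_{\rm ind}\le4nd/\varepsilon$. This proves all upper bounds in Theorem 1 when $\ell=d$.

**From distances to matchings.** Our other local mechanisms estimate the distance between every two of the $2n$ points. Let $\Delta$ be the largest absolute error of these estimates. A minimum-cost matching for the estimates satisfies

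$$u(\widehat\sigma)-\mathrm{OPT}\le2n\Delta. \tag{1}$$

In the same way, minimizing a sum of $k$ pairwise distances over any public family loses at most $2k\Delta$. Conversely, (1) turns every lower bound for matching into one for $\mathbb E\Delta$.

### 2.1 Debiased Laplace Perturbation

The holder of $x$ releases $Y_x=x+Z_x$ with $Z_x\sim\mathrm{Lap}_d(\varepsilon)$. The server estimates $\|x-y\|$ by

$$\widehat\rho(x,y)=\Big(\|Y_x-Y_y\|^2-2d(d+1)/\varepsilon^2\Big)_+^{1/2}.$$

Subtracting the expected squared noise is a standard correction (Kenthapadi et al., 2013). Section 4 shows that it is optimal in the independent model.

**Theorem 2 (Debiased perturbation).** *These reports are $\varepsilon$-private. If $d\ge\log(2n)$, then $\mathbb E\Delta\lesssim d^{3/4}\ell^{1/4}/\varepsilon$ for every point set.*

Appendix A contains the proof.

### 2.2 A Trusted Server

The central rate follows from standard arguments and serves as a benchmark.

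**Proposition 3 (Central rate).** *For all $n\ge2$, $d$ and $\varepsilon$, we have $\mathcal R_{\rm cen}\asymp n\ell/\varepsilon$. The lower bound holds with $\mathrm{OPT}=0$.*

Appendix C contains the proof.

## 3 Multiscale Private Matching

### 3.1 Multiscale Representation

Suppose two points at distance $\rho$ are projected onto the same random $k$-dimensional subspace and perturbed at rate $\lambda$. Put $a=\sqrt{d\ell}/\lambda$ and $w=\sqrt{k/\ell}$. The debiased estimate of $\rho^2$ has error of order

$$\rho^2/w+a^2w.$$

The first term comes from the projection and the second from the noise. When $w\asymp\rho/a$, the distance itself is recovered to within $O(a)$.

Since $\rho$ is unknown, each individual reports one projection for every dyadic value of $w$. The subspaces are mutually orthogonal, so their privacy rates add in squares. Each projection is responsible for one band of distances, and it estimates how much of that band lies below $\rho$. A full-dimensional report handles the last, unbounded band.

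---

**Algorithm 1** Matching with a multiscale representation

**Require:** $2n$ private points, $d\ge\log(2n)$, privacy rate $\varepsilon$

1. Let $L\ge0$ be the largest integer with $\ell4^L\le d$. Set $\lambda=\varepsilon/(2+\sqrt L)$ and $a=\sqrt{d\ell}/\lambda$.
2. Draw a uniformly random orthogonal matrix from the seed. For $0\le s<L$, let $P_s$ consist of $k_s=\ell4^s$ of its rows, using disjoint rows for different $s$. Set $P_L=I_d$ and $k_L=d$.
3. The holder of $x$ releases $Y_{x,s}=P_sx+Z_{x,s}$ for $0\le s\le L$, with independent $Z_{x,s}\sim\mathrm{Lap}_{k_s}(\lambda)$.
4. For each pair $x,y$ and each $s$, compute
$$V_s=\frac d{k_s}\Big(\|Y_{x,s}-Y_{y,s}\|^2-\frac{2k_s(k_s+1)}{\lambda^2}\Big).$$
5. With $\mathcal I_s=[2^sa,2^{s+1}a)$ for $s<L$ and $\mathcal I_L=[2^La,\infty)$, set
$$\widehat\rho(x,y)=\sum_{s=0}^L\operatorname{length}\{t\in\mathcal I_s:t^2<V_s\}.$$
6. **Return** a minimum-cost matching for $\widehat\rho$.

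---

**Theorem 4 (Multiscale representation).** *The reports in Algorithm 1 are $\varepsilon$-private for every seed. For every point set, $\mathbb E\Delta\lesssim\sqrt{d\ell\Lambda}/\varepsilon$.*

Appendix B contains the proof. A report has fewer than $2d$ coordinates and takes $O(d^2)$ operations to compute.

### 3.2 A Second Round

After one round, the noisy full-dimensional reports are public points. Individuals can then release noisy distances to them. Differences of these squared distances cancel the squared noise, as in the correction of Hu et al. This replaces all but $O(\log n)$ of the projections.

**Proposition 5 (Two rounds).** *If $d\ge\log(2n)$, a two-round interactive protocol achieves $\mathbb E\Delta\lesssim\sqrt{d\ell\min\{\ell,\Lambda\}}/\varepsilon$ for every point set.*

Appendix B contains the proof.

## 4 Planted matchings separate the models

**Theorem 6 (Lower bounds).** *For all $n\ge2$, $d$ and $\varepsilon$,*

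$$\mathcal R_{\rm int}\gtrsim\frac{n\sqrt{d\ell}}\varepsilon,\qquad \mathcal R_{\rm ind}\gtrsim\frac{nd^{3/4}\ell^{1/4}}\varepsilon,\qquad \mathcal R_{\rm seed}\gtrsim\frac{n\sqrt{d\ell\Lambda}}\varepsilon.$$

*The first two bounds hold with $\mathrm{OPT}=0$.*

All three proofs start from one family. Fix $\beta>0$, an integer $m\ge0$ and a center $z$. Draw a uniform permutation $\pi$ and set

$$q_i=z+c_i+\xi_i,\qquad r_{\pi(i)}=z+c_i+\xi_i', \tag{2}$$

where $c_i\sim N(0,(2m+1)\beta^2I_d)$ and $\xi_i,\xi_i'\sim N(0,m^2\beta^2I_d)$ are independent. Planted pairs are at distance about $m\beta\sqrt{2d}$, and other pairs at about $(m+1)\beta\sqrt{2d}$. To avoid losing order $\beta\sqrt d$ per pair, the server must learn order $\log n$ nats about each partner.

**Interactive protocols.** Take $m=0$. The likelihood of a transcript is a product of log-Lipschitz functions, one for each individual. Gaussian concentration then shows that the transcript carries $O(\varepsilon^2\beta^2)$ nats per pair about $\pi$. Details are in Appendix C.

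**Independent reports.** When the kernels are fixed, the hard distribution can be adapted to them. We condition the Gaussian law of $c_i$ on simulated reports. If a report carries $\kappa$ nats, about $d/\kappa$ simulations leave the points well spread. They also reduce the information that two fresh reports share to $O(\kappa^2/d)$. Recovery thus needs $\kappa\gtrsim\sqrt{d\log n}$, which gives the exponent $3/4$. Details are in Appendix D.

**Seeded reports.** View each input as the endpoint of a Brownian path. In (2), all paths agree until one time, planted pairs continue together until a later time, and then they separate. To every kernel we attach a nondecreasing function $J$ of time with values in $[0,\varepsilon^2]$. We prove that two reports can reveal a shared stretch $[s,t]$ only if their functions increase on it:

$$I(A;A'\mid B_s)\le\frac{t-s}2\big(J(t)-J(s)+J'(t)-J'(s)\big).$$

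Different values of $m$ use disjoint stretches. Value $m$ requires an increase of order $\log n/(m\beta^2)$, and the harmonic sum produces $\Lambda$. Details are in Appendix E.

## 5 Discussion

A public seed recovers nearly all of the improvement in the dependence on $d$ that Hu et al. obtain from public points, and the resulting reports are not tied to a candidate set. It cannot replace $d$ by $\min\{n,d\}$, and interaction cannot either. By (1) and Theorem 6, the mechanisms of Theorems 2 and 4 are also optimal in their models for releasing all pairwise distances.

The interactive rate is determined only up to a factor $\sqrt{\min\{\ell,\Lambda\}}$, which is constant for fixed $n$ but not in general. The lower bounds concern pure metric privacy. They do not cover guarantees that may fail for a small fraction of seeds.

## A Distance Error Under Perturbation

In Appendices A and B we have $d\ge\ell=\lceil\log(2n)\rceil$. There are at most $(2n)^2\le e^{2\ell}$ pairs, so

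$$\mathbb E\Delta\le e^2\max_{x,y}\big\|\widehat\rho(x,y)-\|x-y\|\big\|_{L^\ell}. \tag{3}$$

We use the standard moment bounds $\|g\|_{L^p}\lesssim\sqrt p$ for $g\sim N(0,1)$ and $\|\chi_j^2-j\|_{L^p}\lesssim\sqrt{jp}+p$, valid for $p\ge1$.

**Lemma 7 (Noise in squared distances).** *Let $k\ge\ell$ and $v\in\mathbb R^k$. For independent $Z,Z'\sim\mathrm{Lap}_k(\lambda)$,*

$$\Big\|\,\|v+Z-Z'\|^2-\frac{2k(k+1)}{\lambda^2}-\|v\|^2\Big\|_{L^{2\ell}}\lesssim\frac{\|v\|\sqrt{k\ell}}\lambda+\frac{k\sqrt{k\ell}}{\lambda^2}.$$

*Proof.* The identity

$$\int_0^\infty w^{-1/2}e^{-w/2-b^2/(2w)}\,dw=\sqrt{2\pi}\,e^{-b}\qquad(b\ge0)$$

shows that $Z$ has the law of $\sqrt{\chi^2_{k+1}}\,G/\lambda$, where $G\sim N(0,I_k)$ is independent of the scalar factor (Kyung et al., 2010). Hence $Z-Z'$ has the law of $\sqrt X\,G/\lambda$ with $X\sim\chi^2_{2k+2}$. The quantity to be bounded becomes

$$\frac{2\sqrt X\langle G,v\rangle}\lambda+\frac{X(\|G\|^2-k)+k(X-2k-2)}{\lambda^2}.$$

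Apply the moment bounds to each term, using independence and $\ell\le k$. □

*Proof of Theorem 2.* Privacy follows from the noise calibration. Fix a pair at distance $\rho$, and put $a=\sqrt{d\ell}/\varepsilon$ and $w=\sqrt{d/\ell}\ge1$. Let $E$ be the absolute error of the debiased squared distance. Lemma 7 gives $\|E\|_{L^{2\ell}}\lesssim\rho a+a^2w$. Also,

$$|\widehat\rho-\rho|\le\min\{E/\rho,\sqrt E\}.$$

Use the first bound when $\rho\ge a\sqrt w$ and the second otherwise. In both cases,

$$\|\widehat\rho-\rho\|_{L^\ell}\lesssim a\sqrt w=d^{3/4}\ell^{1/4}/\varepsilon.$$

Now apply (3). □

## B Proofs of the Multiscale Bounds

*Proof of Theorem 4.* The rows required in step 2 exist because $\sum_{s<L}k_s\le\ell4^L\le d$.

**Privacy.** Moving a point by $v$ changes the log-density of its report by at most

$$\lambda\|v\|+\lambda\sum_{s<L}\|P_sv\|\le\lambda(1+\sqrt L)\|v\|\le\varepsilon\|v\|.$$

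This uses Cauchy–Schwarz and $\sum_{s<L}\|P_sv\|^2\le\|v\|^2$, which holds for every seed.

**Squared-distance error.** Fix $x,y$, let $\rho=\|x-y\|$, and put $E_s=|V_s-\rho^2|$. Lemma 7 and $\sqrt{d/\ell}<2^{L+1}$ give

$$\|E_L\|_{L^{2\ell}}\lesssim a(\rho+2^La). \tag{4}$$

Now let $s<L$ and $k=k_s$. For a unit vector $e$, the variable $\|P_se\|^2$ has the law of $F=X_k/X_d$, where $X_j$ is the sum of the first $j$ squared coordinates of a standard Gaussian vector. Since $F$ is independent of $X_d$,

$$dF-k=\mathbb E\big[X_k-\tfrac kdX_d\,\big|\,F\big].$$

Jensen's inequality and the moment bounds give $\|dF-k\|_{L^{2\ell}}\lesssim\sqrt{k\ell}$. Thus $\widetilde\rho=\sqrt{d/k}\,\|P_s(x-y)\|$ satisfies

$$\|\widetilde\rho^{\,2}-\rho^2\|_{L^{2\ell}}\lesssim2^{-s}\rho^2,\qquad\|\widetilde\rho\|_{L^{2\ell}}\lesssim\rho.$$

Conditionally on $P_s$, Lemma 7 bounds the $L^{2\ell}$ norm of $V_s-\widetilde\rho^{\,2}$ by a constant times $\widetilde\rho a+2^sa^2$. With $b_s=\max\{\rho,2^sa\}$, we obtain

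$$\|E_s\|_{L^{2\ell}}\lesssim2^{-s}\rho^2+\rho a+2^sa^2\lesssim2^{-s}b_s^2. \tag{5}$$

**Combining the bands.** Replacing every $V_s$ by $\rho^2$ in step 5 would give $(\rho-a)_+$. Therefore

$$|\widehat\rho-\rho|\le a+\sum_{s=0}^LN_s,\qquad N_s=\operatorname{length}\{t\in\mathcal I_s:|t^2-\rho^2|\le E_s\}.$$

On $\mathcal I_s$ we have $t+\rho\ge\rho+2^sa$, so $N_s\le2E_s/(\rho+2^sa)$. By (4), $\|N_L\|_{L^\ell}\lesssim a$. By (5), the same bound holds for the at most four indices $s<L$ with $1/2\le\rho/(2^sa)\le4$.

For every other $s<L$, all $t\in\mathcal I_s$ satisfy $|t^2-\rho^2|\ge\frac34b_s^2$. Consequently,

$$N_s\le2^sa\,\mathbf 1\{E_s\ge\tfrac34b_s^2\}\le2^sa\Big(\frac{4E_s}{3b_s^2}\Big)^2,$$

and (5) gives $\|N_s\|_{L^\ell}\lesssim2^{-s}a$. Summing over $s$ yields $\|\widehat\rho-\rho\|_{L^\ell}\lesssim a$. Since $L+1\lesssim\Lambda$, (3) completes the proof. □

*Proof of Proposition 5.* If $L\le\lceil\log_2n\rceil$, Algorithm 1 already has error $\mathbb E\Delta\lesssim a$ of the stated order. Otherwise $d\ge n^2$. In that case, run steps 1–3 with $L$ replaced by $\lceil\log_2n\rceil$ throughout, so that $a\lesssim\sqrt{d\ell\min\{\ell,\Lambda\}}/\varepsilon$.

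The server publishes the $2n$ full-dimensional reports $Y_x=x+Z_x$. Each individual then releases the vector of their distances to these reports, with noise of density proportional to $e^{-\lambda\|\eta\|_\infty}$. Given the first round, this vector is a 1-Lipschitz map of the individual's point into $\ell_\infty^{2n}$. The total privacy rate is therefore at most $\lambda(2+\sqrt L)=\varepsilon$.

For a pair $x,y$, the server now has $\|Y_x-y\|+\eta$ and $\|Y_x-x\|+\eta'$. Redefine $V_L$ as the square of the first minus the square of the second. Since

$$\|Y_x-y\|^2-\|Y_x-x\|^2=\rho^2+2\langle Z_x,x-y\rangle,$$

we have

$$E_L\le2|\langle Z_x,x-y\rangle|+2(|\eta|+|\eta'|)(\|Z_x\|+\rho)+\eta^2+\eta'^2.$$

The Gaussian representation in Lemma 7 bounds the $L^{2\ell}$ norm of the first term by $O(\rho a)$. The sup norm of a second-round noise vector is Gamma distributed with shape $2n$ and rate $\lambda$. Hence $\eta,\eta'$ have $L^{4\ell}$ norm $O(n/\lambda)$, while $\|Z_x\|$ has $L^{4\ell}$ norm $O(d/\lambda)$. Using $n\le\sqrt d$ and $n\le2^L$,

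$$\|E_L\|_{L^{2\ell}}\lesssim\rho a+\frac n\lambda\Big(\frac d\lambda+\rho\Big)+\frac{n^2}{\lambda^2}\lesssim a(\rho+2^La).$$

This is (4). The rest of the preceding proof applies unchanged. □

## C Planted Matchings

### C.1 Standard facts

Let $c\sim\gamma_\beta=N(0,\beta^2I_d)$. We use three Gaussian inequalities (Bakry et al., 2014; Talagrand, 1996).

- *Concentration.* If $\phi$ is $b$-Lipschitz, then $0\le\log\mathbb Ee^{\phi(c)}-\mathbb E\phi(c)\le b^2\beta^2/2$.
- *Logarithmic Sobolev inequality.* For positive locally Lipschitz $f$, $\operatorname{Ent}_{\gamma_\beta}(f)\le\frac{\beta^2}2\mathbb E[f(c)\|\nabla\log f(c)\|^2]$.
- *Transportation inequality.* Every law $\nu$ can be coupled with $\gamma_\beta$ at mean squared distance at most $2\beta^2\,\mathrm{KL}(\nu\|\gamma_\beta)$.

We also use $I(U;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid U}\|\mu)$, valid for any fixed law $\mu$.

An $\varepsilon$-private kernel has densities $f_a(x)$ with respect to $\mu=K(\cdot\mid0)$ such that $x\mapsto\log f_a(x)$ is $\varepsilon$-Lipschitz for every output $a$. To obtain them, choose densities for rational $x$, discard one null set, and extend by continuity. If $A$ is the report on input $c$, the logarithmic Sobolev inequality gives

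$$I(c;A)=\int\operatorname{Ent}_{\gamma_\beta}(f_a)\,\mu(da)\le\varepsilon^2\beta^2/2. \tag{6}$$

### C.2 Information and matching cost

**Lemma 8 (Recovering a permutation).** *Let $\pi\in S_n$ permute each of $b$ disjoint blocks of size $g\ge2$ uniformly and independently, and fix all other indices. If $I(\pi;\widehat\sigma)\le bg\log(g)/50$, then in expectation $\widehat\sigma$ and $\pi$ disagree on at least $bg/4$ indices.*

*Proof.* Let $F$ count agreements within the blocks. For a fixed permutation $\sigma$, the number $F_1$ of agreements in one block satisfies $\mathbb E\binom{F_1}j\le1/j!$. Expanding $(1+(e^\theta-1))^{F_1}$ and multiplying over blocks gives $\mathbb Ee^{\theta F}\le\exp(b(e^\theta-1))$ for $\theta>0$.

For the actual joint law of $(\pi,\widehat\sigma)$, the variational formula for relative entropy now gives

$$\theta\,\mathbb EF\le I(\pi;\widehat\sigma)+b(e^\theta-1).$$

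Take $\theta=\frac12\log g$ and use $e^\theta-1\le\theta e^\theta$. Then $\mathbb EF\le bg/25+b\sqrt g\le\frac34bg$. □

**Lemma 9 (Cost of missing the planted pairs).** *Consider (2), with $z$ independent of the other variables and $32(m+1)\le\sqrt{d/\ell}$. Let $\widehat\sigma$ be any random permutation on the same probability space. If $I(\pi;\widehat\sigma)\le n\log(n)/50$, then*

$$\mathbb E[u(\widehat\sigma)-\mathrm{OPT}]\ge n\beta\sqrt d/10.$$

*Proof.* The hypothesis forces $\ell<d$, so $\ell\ge\log(2n)$. For a standard Gaussian vector $G$, Hölder's inequality gives $\chi:=\mathbb E\|G\|\ge d/\sqrt{d+2}\ge\sqrt{d/3}$.

The distance $\|q_i-r_{\pi(j)}\|$ has mean $\sqrt2\,m\beta\chi$ if $i=j$, and $\sqrt2(m+1)\beta\chi$ otherwise. It is subgaussian with variance parameter at most $2(m+1)^2\beta^2$. Since $\log(2n^2)\le2\ell$, the largest of the $n^2$ absolute deviations has expectation at most $2\sqrt2(m+1)\beta\sqrt\ell$. Lemma 8 with one block gives

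$$\mathbb E[u(\widehat\sigma)-u(\pi)]\ge\sqrt2\,n\beta\Big(\frac\chi4-2(m+1)\sqrt\ell\Big)\ge\sqrt2\,n\beta\sqrt d\Big(\frac1{4\sqrt3}-\frac1{16}\Big).$$

The last expression exceeds $n\beta\sqrt d/10$, and $\mathrm{OPT}\le u(\pi)$. □

**Lemma 10 (One-round information).** *Consider a one-round mechanism. Let $\pi$ be uniform, and let $W$ be independent of $\pi$ and include the seed, if there is one. Suppose that, given $(W,\pi)$, the pairs $(q_i,r_{\pi(i)})$ are i.i.d. with a law depending only on $W$. Let $I_{ij}$ be the mutual information, given $W$, between the reports of left individual $i$ and right individual $j$ when they hold such a pair. Then*

$$I(\pi;\widehat\sigma)\le\frac1n\sum_{i,j}I_{ij}.$$

*Proof.* Let $Y$ collect the reports. Data processing and independence give $I(\pi;\widehat\sigma)\le I(\pi;Y\mid W)$. Given $W$, the law of each single report does not depend on $\pi$. Use the product of these laws as the reference measure. For fixed $\pi$, the relative entropy of $Y$ from this product, averaged over $W$, is $\sum_iI_{i,\pi(i)}$. Average over $\pi$. □

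### C.3 The central rate

*Proof of Proposition 3.* Sampling $\sigma$ with probability proportional to $e^{-\varepsilon u(\sigma)/2}$ is $\varepsilon D$-private and has expected additional cost at most $2\log(n!)/\varepsilon$ (McSherry & Talwar, 2007). Together with the bound $4nd/\varepsilon$, this gives the upper bound.

For the lower bound, put $g=\min\{n,2^d\}$, $b=\lfloor n/g\rfloor$ and $h=\log(g)/(50\varepsilon)$. By a volume argument, a ball of radius $h$ contains $g$ points at mutual distances at least $h/2$. Place $bg$ of the points $q_i$ in $b$ distant copies of this configuration. Place the remaining ones far from all others.

Draw $\pi$ as in Lemma 8 and set $r_{\pi(i)}=q_i$, so that $\mathrm{OPT}=0$. Moving each right point in a ball to the center of that ball gives a dataset that does not depend on $\pi$. The total displacement is at most $bgh$, so privacy implies $I(\pi;\widehat\sigma)\le\varepsilon bgh=bg\log(g)/50$.

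Lemma 8 gives at least $bg/4\ge n/8$ expected mistakes, and each costs at least $h/2$. Finally, $\log g\asymp\ell$. □

If $d<2^{12}\ell$, every bound in Theorem 6 follows from Proposition 3. **From now on we assume $d\ge2^{12}\ell$.** In particular, $\ell\asymp\log n$.

### C.4 The interactive lower bound

Take densities with respect to the law of the transcript $\tau$ when all inputs are zero. Multiplying the conditional likelihood ratios of the messages and grouping them by sender gives the density

$$\prod_if_{i,\tau}(q_i)\prod_jf'_{j,\tau}(r_j).$$

Each factor is the transcript density when only that individual's input is nonzero. By privacy and Section C.1, each factor can be chosen with an $\varepsilon$-Lipschitz logarithm.

Use (2) with $m=0$ and $z=0$, so that $\mathrm{OPT}=0$. Given $\pi$, the transcript has density

$$p_\pi(\tau)=\prod_i\mathbb E_{c\sim\gamma_\beta}\big[f_{i,\tau}(c)f'_{\pi(i),\tau}(c)\big].$$

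Each integrand has a $2\varepsilon$-Lipschitz logarithm. Gaussian concentration gives

$$0\le\log p_\pi(\tau)-\sum_i\mathbb E\log f_{i,\tau}(c)-\sum_j\mathbb E\log f'_{j,\tau}(c)\le2n\varepsilon^2\beta^2.$$

The two sums do not depend on $\pi$. Thus $p_\pi\le e^{2n\varepsilon^2\beta^2}p_{\pi'}$ for all $\pi,\pi'$, and $I(\pi;\widehat\sigma)\le2n\varepsilon^2\beta^2$. Choose $\beta^2=\log(n)/(100\varepsilon^2)$ and apply Lemma 9. This proves the first bound of Theorem 6. □

## D Proof of the Lower Bound for Independent Reports

Fix the $2n$ kernels and set

$$\kappa=\frac{\sqrt{d\log n}}{400},\qquad\beta^2=\frac{2\kappa}{\varepsilon^2},\qquad t=\Big\lceil\frac{50\kappa}{\log n}\Big\rceil.$$

**Choosing the distribution.** A *left sample* on input $c$ consists of a uniformly random left index together with that individual's report on $c$. Define a *right sample* in the same way. Both are outputs of $\varepsilon$-private kernels.

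Draw $c\sim\gamma_\beta$. Given $c$, draw independent left samples $A_1,\dots,A_t$ and a right sample $A'$. By (6), each carries at most $\kappa$ nats about $c$. The chain rule and data processing give

$$\sum_{s=0}^{t-1}I(A_{s+1};A'\mid A_1,\dots,A_s)=I(A_1,\dots,A_t;A')\le I(c;A')\le\kappa.$$

Hence, for some $s\le t-1$, the variable $W=(A_1,\dots,A_s)$ satisfies

$$I(A_{s+1};A'\mid W)\le\frac\kappa t\le\frac{\log n}{50}. \tag{7}$$

The samples are independent given $c$, so we also have

$$I(c;W)\le s\kappa\le\frac{50\kappa^2}{\log n}=\frac d{3200}. \tag{8}$$

Let $\nu_W$ be the law of $c$ given $W$. To generate the instance, draw $W$ and then independent points $c_1,\dots,c_n$ from $\nu_W$. For an independent uniform $\pi$, set $q_i=r_{\pi(i)}=c_i$. Then $\mathrm{OPT}=0$.

**The reports hide the permutation.** The indices in $A_{s+1}$ and $A'$ are uniform, and they are independent of each other and of $(c,W)$. In the notation of Lemma 10, the left side of (7) is therefore $n^{-2}\sum_{i,j}I_{ij}$. That lemma gives $I(\pi;\widehat\sigma)\le n\log(n)/50$.

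**Mistakes remain expensive.** By (8), $\mathbb E\,\mathrm{KL}(\nu_W\|\gamma_\beta)\le d/3200$. Apply the transportation inequality given $W$, independently for each $i$. It yields i.i.d. points $g_i\sim\gamma_\beta$, independent of $\pi$, with

$$\mathbb E\|c_i-g_i\|\le\beta\sqrt d/40.$$

Replacing each $c_i$ by $g_i$ gives instance (2) with $m=0$ and $z=0$. By Lemma 9, the same permutation $\widehat\sigma$ has expected cost at least $n\beta\sqrt d/10$ on that instance. The replacement changes the cost of any matching by at most $2\sum_i\|c_i-g_i\|$. On the original instance, therefore,

$$\mathbb E\,u(\widehat\sigma)\ge\frac{n\beta\sqrt d}{20}\gtrsim\frac{nd^{3/4}\ell^{1/4}}\varepsilon.$$

This proves the second bound of Theorem 6. □

## E Proof of the Lower Bound for Seeded Reports

### E.1 Information shared by two reports

Fix $T>0$. Let $B$ be a standard Brownian motion in $\mathbb R^d$ started at zero, and write $H_vf(x)=\mathbb Ef(x+B_v)$. Consider an $\varepsilon$-private kernel with densities $f_a$, and let $A$ be its report on input $B_T$. For $0\le v<T$, define

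$$S_v=\nabla\log(H_{T-v}f_A)(B_v),\qquad J(v)=\mathbb E\|S_v\|^2.$$

Averaging translates preserves the log-Lipschitz bound. Thus $\log H_{T-v}f_a$ is smooth and $\varepsilon$-Lipschitz, and $0\le J\le\varepsilon^2$.

**Lemma 11 (Shared information).** *The function $J$ is nondecreasing. Moreover, let $0\le s\le t<T$, and let $B'$ agree with $B$ until time $t$ and then continue independently. Let $A'$ be an independently generated report on $B'_T$ from a second $\varepsilon$-private kernel, with associated $S'$ and $J'$. Then*

$$I(A;A'\mid B_s)\le\frac{t-s}2\big(J(t)-J(s)+J'(t)-J'(s)\big).$$

*Proof.* Given $B_t=x$, the report $A$ has the smooth density $g_a(x)=H_{T-t}f_a(x)$. For $v\le t$, we have $S_v=\nabla\log(H_{t-v}g_A)(B_v)$. We first record three identities that hold for any smooth, uniformly log-Lipschitz family of densities $g$. The log-Lipschitz bound justifies each differentiation under an integral.

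First, differentiating $\int g_a(x)\,\mu(da)=1$ gives

$$\mathbb E[S_t\mid B_t]=0. \tag{9}$$

Second, given $A=a$ and $B_v=x$, the law of $B_t$ is $N(x,(t-v)I_d)$ reweighted by $g_a/H_{t-v}g_a(x)$. The mean of $\nabla g_a/g_a$ under this law is $\nabla H_{t-v}g_a(x)/H_{t-v}g_a(x)$. Hence

$$S_v=\mathbb E[S_t\mid A,B_v],\qquad\mathbb E\|S_t-S_v\|^2=J(t)-J(v). \tag{10}$$

In particular, $J$ is nondecreasing.

Third, the entropy formula for the heat semigroup (Bakry et al., 2014) states that

$$H_h(g\log g)-H_hg\,\log H_hg=\frac12\int_0^hH_w\Big(\frac{\|\nabla H_{h-w}g\|^2}{H_{h-w}g}\Big)\,dw.$$

Apply it to $g_a$ with $h=t-s$, evaluate at $B_s$, integrate over $a$, and take expectations. This gives

$$I(A;B_t\mid B_s)=\frac12\int_s^tJ(v)\,dv. \tag{11}$$

Now treat $(A,A')$ as a single report on $B_t$. Its density $g_ag'_{a'}$ is smooth and uniformly log-Lipschitz, so the three identities apply to it too. Call its score $\Sigma_v$ and put $\bar J=J+J'$. Then $\Sigma_t=S_t+S'_t$. The two summands are independent given $B_t$, so (9) gives $\mathbb E\|\Sigma_t\|^2=\bar J(t)$.

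By (10), $\Sigma_v$ is the best mean-square predictor of $\Sigma_t$ from $(A,A',B_v)$. The sum $S_v+S_v'$ is another predictor from the same variables. Therefore

$$\begin{aligned}\bar J(t)-\mathbb E\|\Sigma_v\|^2&=\mathbb E\|\Sigma_t-\Sigma_v\|^2\\&\le\mathbb E\|(S_t-S_v)+(S_t'-S_v')\|^2\le2\big(\bar J(t)-\bar J(v)\big).\end{aligned}$$

Rearranging gives $\bar J(v)-\mathbb E\|\Sigma_v\|^2\le\bar J(t)-\bar J(v)$.

Finally, $A$ and $A'$ are independent given $(B_s,B_t)$. The chain rule and (11) yield

$$\begin{aligned}I(A;A'\mid B_s)&=I(A;B_t\mid B_s)+I(A';B_t\mid B_s)-I(A,A';B_t\mid B_s)\\&=\frac12\int_s^t\big(\bar J(v)-\mathbb E\|\Sigma_v\|^2\big)\,dv\le\frac{t-s}2\big(\bar J(t)-\bar J(s)\big).\qquad\square\end{aligned}$$

### E.2 Finding a scale that the reports neglect

Fix a seeded mechanism and set

$$M=\Big\lfloor\frac{\sqrt{d/\ell}}{32}\Big\rfloor-1,\qquad h_M=\sum_{m=1}^M\frac1{2m+1},\qquad\beta^2=\frac{h_M\log n}{50\,\varepsilon^2}.$$

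Because $d\ge2^{12}\ell$, we have $M\ge1$ and $h_M\ge\frac13\log(M+1)\gtrsim\Lambda$. Let $T=(M+1)^2\beta^2$, and put $t_m=T-m^2\beta^2$ for $1\le m\le M+1$. These times satisfy $T>t_1>\dots>t_{M+1}=0$.

Let $\mathcal J$ be the sum of the functions $J$ of the $2n$ kernels, averaged over the seed. It is nondecreasing and takes values in $[0,2n\varepsilon^2]$. Its increments over the intervals $[t_{m+1},t_m]$ sum to at most $2n\varepsilon^2$. Hence some $m\in\{1,\dots,M\}$ satisfies

$$\mathcal J(t_m)-\mathcal J(t_{m+1})\le\frac{2n\varepsilon^2}{(2m+1)h_M}. \tag{12}$$

This choice depends on the mechanism but not on the value of the seed.

Use instance (2) with this $m$ and with $z\sim N(0,t_{m+1}I_d)$. We have $t_m-t_{m+1}=(2m+1)\beta^2$ and $T-t_m=m^2\beta^2$. Thus $(z,q_i,r_{\pi(i)})$ has the law of $(B_{t_{m+1}},B_T,B'_T)$ for paths that separate at time $t_m$.

Apply Lemma 10 with $W$ consisting of $z$ and the seed. Bound each $I_{ij}$ by applying Lemma 11 for every value of the seed and averaging. With (12), this gives

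$$I(\pi;\widehat\sigma)\le\frac{(2m+1)\beta^2}2\big(\mathcal J(t_m)-\mathcal J(t_{m+1})\big)\le\frac{n\varepsilon^2\beta^2}{h_M}=\frac{n\log n}{50}.$$

Since $32(m+1)\le\sqrt{d/\ell}$, Lemma 9 applies:

$$\mathbb E[u(\widehat\sigma)-\mathrm{OPT}]\ge\frac{n\beta\sqrt d}{10}\gtrsim\frac{n\sqrt{d\ell\Lambda}}\varepsilon.$$

The instance is independent of the seed, so some fixed point set has at least this expected additional cost. This completes the proofs of Theorems 6 and 1. □

## F Related Work

### F.1 Private matching

Hu et al. (2026) formulate the problem with one public side. Proposition 5 uses their distance-vector mechanism and their idea of canceling squared noise by subtraction. In the central model with private edge weights, Imola et al. (2026) prove tight lower bounds of order $n\log(n)/\varepsilon$ for matching in dense graphs. Proposition 3 is a geometric counterpart, obtained by a packing argument in the style of Hardt & Talwar (2010).

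### F.2 Private distance estimation

Kenthapadi et al. (2013) combine a random projection, additive noise and bias correction. Stausholm (2021) develops this approach with sparse transforms and Laplace noise. Feyisetan & Kasiviswanathan (2021) and Fernandes et al. (2021) use random projections and hashing under relaxed forms of metric privacy, and Zou et al. (2026) use private projections for Euclidean spanning trees. Each block of Algorithm 1 follows the pattern of Kenthapadi et al. The additions here are the orthogonal family of scales and the band estimator, which together give uniform additive error at every distance.

### F.3 Lower bounds for distributed protocols

McGregor et al. (2010) use the product structure of transcripts to show that two-party private estimation of Hamming distance has error $\widetilde\Omega(\sqrt d)$. In Euclidean terms this is an error in squared distance between points about $\sqrt d$ apart, so it does not give a growing error for the distance itself. Appendix C.4 uses the same product structure.

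Shared randomness is known to matter for simultaneous equality testing (Newman & Szegedy, 1996; Babai & Kimmel, 1997) and for locally private distribution testing (Acharya et al., 2020). The threshold $\kappa\asymp\sqrt{d\log n}$ in Appendix D is an information analogue of the square-root bound for equality. Its conditioning step adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Joseph et al. (2019) study the role of interaction in ordinary local privacy.

The family (2) is a Gaussian database-alignment model (Dai et al., 2019). Hadar et al. (2019) bound the communication needed to estimate correlations, and Barnes et al. (2020) bound Fisher information under local privacy. Identities (10) and (11) are the classical score-projection and de Bruijn identities (Stam, 1959), written in terms of Föllmer's drift (see Lehec, 2013). We are not aware of earlier work that uses them to charge different distance scales to a single privacy budget, or that establishes the local rates in Theorem 1.
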